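# Uniqueness of Stochastic Linearization with Random Saturation Bounds and Other Multivariate Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract**—In Quasilinear Control (QLC), the equivalent gains and bias of a nonlinearity in a feedback loop are defined by equations that may have several solutions. In this paper, the loops for which this never happens are determined. The loop is scalar and strictly proper, has nonnegative or infinite DC gain, and is stable for all actuator gains in $(0,1]$. Its inputs are independent Gaussian processes with rational spectra, and the slope of the actuator in its control input lies in $[0,1]$. For saturation with Gaussian random bounds, the least-squares linearization has at most one solution, for all bounds and inputs, if and only if the inverse Nyquist plot avoids an explicit region. This region is exactly the same as for fixed bounds, because of a sharp Gaussian inequality for convex sets. For general multivariate nonlinearities, the exact region is bounded by a cycloid and is strictly larger than that for single variable nonlinearities. Existence and an error bound are obtained for stable plants and controllers that pass the test with a margin. Finally, exact gain limits are found for second order loops.

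## I. Introduction

The authority of an actuator is not always a constant. When the actuator is an aggregate of devices that come and go at random, its limits are themselves stochastic processes. Brahma and Ossareh [1], [3] brought such systems within Quasilinear Control (QLC) [2] by extending stochastic linearization to nonlinearities with several Gaussian inputs. Their main example is the bivariate saturation, whose second input moves the bounds.

In a closed loop, the quasilinear gains depend on signal statistics that depend on the gains in turn. In [1], Brouwer's theorem is used to give conditions under which the resulting equations have a solution. A designer also needs that solution to be unique, since otherwise the predicted performance depends on where the solver starts. Random bounds appear to make this harder, because they add an unknown gain and become correlated with the control signal. This raises the following question. *If a loop never has multiple solutions with fixed bounds, can random bounds create them?*

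Multiple solutions are familiar for single variable nonlinearities. With sinusoidal inputs they are known as jump resonance, and are detected by families of circles in the inverse Nyquist plane [4]. They also occur under narrowband random excitation [5]. Contraction arguments for stochastic linearization [6] and the circle criterion [7], [8] provide sufficient conditions. To the author's knowledge, no necessary and sufficient condition has been given for multivariate nonlinearities.

In this paper, the question is answered in the negative for the loops and inputs specified in Section II. The answer depends on the shape of the saturation, since a second input can create multiple solutions for other nonlinearities. Throughout, uniqueness is required for *all* admissible inputs. It refers to the linearization equations, not to the stationary laws of the nonlinear system.

The paper is arranged as follows. Section II reviews the method and lists the assumptions. Section III finds the exact criterion for general nonlinearities with slope in $[0,1]$. Section IV proves the main result, on random bounds. Section V compares these results with the single variable case. Section VI treats existence and accuracy, Section VII gives examples, and Section VIII concludes. The appendix proves a sharp inequality for log-concave functions that is needed in Section IV.

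## II. Review of Multivariate Stochastic Linearization

### A. Open Loop System

Stationary signals are identified with their values at time zero. For a random variable $X$, write $X_0=X-E[X]$ and $\|X\|=(E[X^2])^{1/2}$. The standard normal density and CDF are denoted by $\varphi$ and $\Phi$.

For a Gaussian vector $\mathbf u$, stochastic linearization replaces $f(\mathbf u)$ by the affine function $\mathbf N^T\mathbf u+m$ that is closest to it in mean square. For Lipschitz $f$ and nonsingular covariance, this gives [1]
$$\mathbf N=E[\nabla f(\mathbf u)],\qquad m=E[f(\mathbf u)]-\mathbf N^TE[\mathbf u].$$

Let $\mathcal H$ be the closed span of the constants and all linear functionals of the white noises that drive the system. Let $\Pi$ be the orthogonal projection onto $\mathcal H$. If the entries of $\mathbf u$ lie in $\mathcal H$, then the linearization of $f(\mathbf u)$ is $\Pi f(\mathbf u)$. Indeed, an element of $\mathcal H$ that is orthogonal to the constants and to $\mathbf u$ is centered and independent of $\mathbf u$.

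### B. Closed Loop System

Consider the loop
$$u_1=C(s)(r-y),\qquad v=f(u_1,\mathbf w),\qquad y=P(s)(v+d),$$
where $\mathbf w=(u_2,\dots,u_n)$ collects the secondary inputs, if there are any. Put $L=CP$. The following assumptions hold throughout the paper.

**(A1)** $C$ and $P$ are nonzero, proper and rational, and $L$ is strictly proper. The linear loop with $v=ku_1$ is internally stable for every $k\in(0,1]$. Either $L(0)\ge0$, or $L$ has a pole at the origin.

**(A2)** The inputs $r$, $d$ and $\mathbf w$ are mutually independent. Each is a constant plus Gaussian white noise passed through a stable, strictly proper rational filter. The covariance of $\mathbf w$ is nonsingular, and $r$ and $d$ are not both constant.

**(A3)** $f(u_1,\mathbf w)=f(0,\mathbf w)+\int_0^{u_1}\chi_f(x,\mathbf w)\,dx$. The *slope* $\chi_f:\mathbb R^n\to[0,1]$ is Borel, and $f(0,\cdot)$ is Borel with at most polynomial growth.

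A pair $(\mathbf N,m)$ is called a *solution* if the loop with $\hat v=\mathbf N^T\hat{\mathbf u}+m$, where $\hat{\mathbf u}=(\hat u_1,\mathbf w)$, is internally stable and its steady state satisfies
$$\hat v=\Pi f(\hat{\mathbf u}).\tag{1}$$
By (A2), $\hat{\mathbf u}$ has nonsingular covariance. Gaussian integration by parts in $u_1$ gives $N_1=E[\chi_f(\hat{\mathbf u})]$.

The *inverse Nyquist plot* $\Lambda$ is the set of points $-1/L(j\omega)$, where $\omega$ is real and $j\omega$ is neither a pole nor a zero of $L$.

## III. Uniqueness of Multivariate Stochastic Linearization

### A. A Frequency Domain Test

Let $g:[0,1]\to[0,1]$ be a continuous increasing bijection with $g(k)<k$ on $(0,1)$. Define
$$c_k=\frac{k+g(k)}2,\qquad R_k=\frac{k-g(k)}2,\qquad \mathcal D_g=\bigcup_{0<k<1}\{z\in\mathbb C:|z-c_k|<R_k\}.$$
Thus $\mathcal D_g$ is the union of the open disks with diameters $[g(k),k]$.

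A random variable $\chi\in[0,1]$ is said to *obey* $g$ if
$$E[\chi\,(Z_1-\tau)^2]\ \ge\ g\big(E[\chi Z_2^2]\big)\tag{2}$$
for every $\tau\in\mathbb R$ and all independent standard normal $Z_1,Z_2\in\mathcal H$. The nonlinearity $f$ *obeys* $g$ if the secant slope
$$\chi=\int_0^1\chi_f\big(U'+t(U-U'),\mathbf w\big)\,dt\tag{3}$$
obeys $g$ for all $U,U'\in\mathcal H$. Note that $f(U,\mathbf w)-f(U',\mathbf w)=\chi\,(U-U')$.

The next lemma shows that, after projection, such a slope acts within one of the narrower sectors $[g(k),k]$, apart from a term due to the mean.

**Lemma 1.** *Let $\chi$ obey $g$, let $X\in\mathcal H$, and let $Y=\Pi(\chi X)$. Choose independent standard normal $Z_1,Z_2\in\mathcal H$ such that $X=\mu+\sigma Z_1$ with $\sigma\ge0$, and $Y_0\in\operatorname{span}(Z_1,Z_2)$. Put $p=E[\chi]$ and $q_i=E[\chi Z_i]$. Then $E[Y]=p\mu+\sigma q_1$. For every $\lambda\ge0$ with $\lambda p\le1$, there is $k\in[0,1]$ such that*
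$$\|Y_0-c_kX_0\|\le R_k\|X_0\|+\sqrt p\;|\mu+\lambda\sigma q_1|.\tag{4}$$

*Proof.* The formula for $E[Y]$ is immediate. If $p=0$, then $Y=0$ and $k=0$ works.

Otherwise, let $\mathbf Z=(Z_1,Z_2)^T$ and $\mathbf A_\lambda=E[\chi\mathbf Z\mathbf Z^T]-\lambda\mathbf q\mathbf q^T$. Let $k_1\le k_2$ be the eigenvalues of $\mathbf A_\lambda$, with orthonormal eigenvectors $\mathbf a$ and $\mathbf b$. Put $k=E[\chi(\mathbf b^T\mathbf Z)^2]$. Then $k_2\le k$. By (2),
$$k_1\ge E[\chi(\mathbf a^T\mathbf Z)^2]-\frac{(\mathbf a^T\mathbf q)^2}{p}=E\Big[\chi\Big(\mathbf a^T\mathbf Z-\frac{\mathbf a^T\mathbf q}{p}\Big)^2\Big]\ge g(k).$$
Hence $\mathbf A_\lambda-c_k\mathbf I$ has norm at most $R_k$. The coordinate vector of $Y_0$ is
$$\sigma\mathbf A_\lambda(1,0)^T+(\mu+\lambda\sigma q_1)\mathbf q.$$
Bessel's inequality gives $|\mathbf q|^2\le E[\chi^2]\le p$, and (4) follows. ∎

**Theorem 1.** *If $f$ obeys $g$ and $\Lambda\cap\mathcal D_g=\emptyset$, then (1) has at most one solution.*

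*Proof.* Take two solutions, and put $X=\hat u_1-\hat u_1'$ and $Y=\hat v-\hat v'$. Then $Y=\Pi(\chi X)$, with $\chi$ as in (3), and the loop equations give $X_0=-LY_0$. The notation of Lemma 1 is used.

The means satisfy $\mu=-L(0)E[Y]$ if $L(0)$ is finite, and $E[Y]=0$ otherwise. In both cases,
$$\mu\,(p\mu+\sigma q_1)\le0.\tag{5}$$
If $p>0$, this places $\mu$ between $0$ and $-\sigma q_1/p$. Thus $\lambda$ can always be chosen so that the last term of (4) vanishes. If $S$ is the spectral density of $Y_0$, then (4) becomes
$$\int_{-\infty}^{\infty}\Big(|1+c_kL(j\omega)|^2-R_k^2|L(j\omega)|^2\Big)S(\omega)\,d\omega\le0.$$
The bracket is nonnegative by hypothesis. It is rational in $\omega$ and tends to $1$ at infinity, so it has finitely many zeros. Therefore $S=0$ almost everywhere, and $X_0=Y_0=0$.

Now (5) reads $p\mu^2\le0$. Suppose that $\mu\ne0$. Then $p=0$ and $E[Y]=0$, so $L$ has a pole at the origin. Each Gaussian vector in (3) is now a translate of $\hat{\mathbf u}$, and so has a positive density. Hence $p=0$ forces $\chi_f=0$ almost everywhere, and $N_1=0$. The pole at the origin then contradicts internal stability.

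Thus $\mu=0$ and $X=Y=0$. Since $\hat{\mathbf u}$ has nonsingular covariance, the two solutions coincide. ∎

### B. The Exact Region

Define $g_{\rm cyc}$ by
$$g_{\rm cyc}\Big(\frac{\theta+\sin\theta}{\pi}\Big)=\frac{\theta-\sin\theta}{\pi},\qquad 0\le\theta\le\pi.$$
The corresponding region $\mathcal D_{\rm cyc}$ is the union of the disks with center $\theta/\pi$ and radius $(\sin\theta)/\pi$. Maximizing the height of these disks above a fixed abscissa gives the boundary
$$x=\frac{2\theta-\sin2\theta}{2\pi},\qquad y=\pm\frac{1-\cos2\theta}{2\pi}.$$
This is one arch of a cycloid, of height $1/\pi$, together with its mirror image.

The converse statements below use narrowband inputs. Suppose that $z_0=-1/L(j\omega_0)$ lies in one of the regions $\mathcal D_g$. The real points of that region lie in $(0,1)$, so (A1) implies that $z_0$ is not real. By symmetry, one may take $\omega_0>0$. Put
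$$H_\varepsilon(s)=\frac{2\sqrt\varepsilon\,s}{s^2+2\varepsilon s+\omega_0^2},\qquad T_k(s)=\frac{-L(s)}{1+kL(s)}.$$
The filter $H_\varepsilon$ has unit $H_2$-norm, and its spectrum concentrates at $\pm\omega_0$ as $\varepsilon\to0$. For $k$ in a compact subset of $(0,1]$, the functions $T_k(j\omega)$ are uniformly bounded and equicontinuous. Also, $T_k(j\omega_0)=1/(z_0-k)$.

**Theorem 2.** *Under (A1), equation (1) has at most one solution for every $n$, every $f$ satisfying (A3) and all inputs satisfying (A2) if and only if $\Lambda\cap\mathcal D_{\rm cyc}=\emptyset$. If this condition fails, multiple solutions occur for a smooth odd $f$ with $n=2$.*

*Proof.* *Sufficiency.* Among intervals of a given length, the centered one has the largest Gaussian measure. Integrating over level sets gives
$$E\big[(a^2-(Z_1-\tau)^2)^+\big]\le E\big[(a^2-Z_1^2)^+\big]\qquad\text{for } a\ge0.\tag{6}$$
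Let $0<\theta<\pi$ and $\gamma=\tan(\theta/2)$. Let $\chi_\theta$ be the indicator of the double cone $|Z_1|\le\gamma|Z_2|$. Polar coordinates give
$$E[\chi_\theta Z_1^2]=\frac{\theta-\sin\theta}\pi,\qquad E[\chi_\theta Z_2^2]=\frac{\theta+\sin\theta}\pi.$$
For any $\chi\in[0,1]$, applying (6) conditionally on $Z_2$ gives
$$E\big[\chi\,(\gamma^2Z_2^2-(Z_1-\tau)^2)\big]\le E\big[(\gamma^2Z_2^2-Z_1^2)^+\big]=E\big[\chi_\theta(\gamma^2Z_2^2-Z_1^2)\big].$$
Choosing $\theta$ so that $E[\chi_\theta Z_2^2]=E[\chi Z_2^2]$ yields (2). In the remaining cases, $\chi$ is almost surely $0$ or almost surely $1$, and (2) is trivial. Thus every $f$ obeys $g_{\rm cyc}$, and Theorem 1 applies.

*Necessity.* Let $z_0\in\Lambda\cap\mathcal D_{\rm cyc}$. Approximate a suitable $\chi_\theta$ by a smooth even function $\chi_*:\mathbb R^2\to[\eta,1-\eta]$, with $\eta>0$, that is constant outside a compact set. For a close enough approximation, the eigenvalues $k_1,k_2$ of $\mathbf A=E[\chi_*(\mathbf Z)\mathbf Z\mathbf Z^T]$ satisfy
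$$(\operatorname{Re}z_0-k_1)(\operatorname{Re}z_0-k_2)+(\operatorname{Im}z_0)^2<0.\tag{7}$$

Identify $\mathbb C$ with $\mathbb R^2$, and write $x\cdot\mathbf Z=Z_1\operatorname{Re}x+Z_2\operatorname{Im}x$. Put $p=E[\chi_*(\mathbf Z)]$ and $x_*=1/(z_0-p)$. Since $x_*$ is not real, the rule
$$\chi_f(x_*\cdot\boldsymbol\zeta,\zeta_1)=\chi_*(\boldsymbol\zeta),\qquad\boldsymbol\zeta\in\mathbb R^2,$$
defines a slope. Let $f(0,u_2)=bu_2$, with $b$ chosen so that $E[\partial_2f(x_*\cdot\mathbf Z,Z_1)]=1$. The resulting $f$ is smooth and odd, and its gradient is bounded.

Take $r=0$. Let $u_2$ and $d/\varepsilon$ be independent zero-mean processes with coloring filter $H_\varepsilon$. With $m=0$,
$$\hat u_1=T_{N_1}(N_2u_2+d),$$
and all means vanish. Therefore $(\mathbf N,0)$ is a solution whenever $\mathbf N$ is a fixed point of $\Psi_\varepsilon(\mathbf N)=E[\nabla f(\hat{\mathbf u})]$. For $B>\sup|\partial_2f|$, this map sends $\mathcal R=[\eta/2,1]\times[-B,B]$ continuously into its interior. Hence $\mathbf I-\Psi_\varepsilon$ has degree $1$ on $\mathcal R$.

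As $\varepsilon\to0$, the covariance of $\hat{\mathbf u}$ converges uniformly on $\mathcal R$. Consequently, $\Psi_\varepsilon$ converges uniformly to
$$\Psi_0(\mathbf N)=E[\nabla f(x\cdot\mathbf Z,Z_1)],\qquad x=x(\mathbf N)=\frac{N_2}{z_0-N_1}.$$
By construction, $\mathbf N_*=(p,1)$ is a fixed point of $\Psi_0$.

To find its index, put
$$\Theta(x)=E[f(x\cdot\mathbf Z,Z_1)(Z_1+jZ_2)],\qquad J_x(a_1,a_2)=a_1x+a_2.$$
Gaussian integration by parts gives $\Theta(x)=J_x\Psi_0(\mathbf N)$ at $x=x(\mathbf N)$. Since $z_0x=J_x\mathbf N$,
$$z_0x-\Theta(x)=J_x\big(\mathbf N-\Psi_0(\mathbf N)\big).$$
Differentiate this identity at $\mathbf N_*$. There $D\Theta=\mathbf A$ and $Dx=(z_0-p)^{-1}J_{x_*}$, and $J_{x_*}$ is invertible. Taking determinants of real $2\times2$ matrices shows that $\det(\mathbf I-D\Psi_0)$ equals the left side of (7) divided by $|z_0-p|^2$. It is therefore negative.

Thus $\mathbf I-\Psi_0$ has degree $-1$ on a small disk around $\mathbf N_*$, and so does $\mathbf I-\Psi_\varepsilon$ for small $\varepsilon$. Since the total degree is $1$, there is a solution inside this disk and another outside it. ∎

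## IV. Application to Bivariate Saturation

Let $\alpha\le0\le\beta$. The bivariate saturation of [1] clips $u_1$ to the interval $[\alpha-u_2,\beta+u_2]$ when $u_2\ge\max(-\beta,\alpha)$, and is zero otherwise. Its slope is the indicator of the set
$$\{\alpha-u_2\le u_1\le\beta+u_2,\ \ u_2\ge\max(-\beta,\alpha)\}.$$
Unlike the double cone of Theorem 2, this set is convex, so the slope is a log-concave function. The same is true when the two bounds are separate Gaussian inputs.

When $\alpha\ne-\beta$, the bivariate saturation jumps across the line $u_2=\max(-\beta,\alpha)$. The least-squares gain $N_2$ then includes a contribution from the jump, which the pointwise derivative used in [1] omits. All statements here concern the least-squares equations (1). The two versions agree when $\alpha=-\beta$.

### A. A Gaussian Inequality for Log-Concave Slopes

For $a\ge0$, let
$$F(a)=\int_{-a}^a\varphi(x)\,dx,\qquad G(a)=\int_{-a}^ax^2\varphi(x)\,dx=F(a)-2a\varphi(a).$$
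Define $g_{\rm sat}(F(a))=G(a)$ and $g_{\rm sat}(1)=1$. Since $g_{\rm sat}'(F(a))=a^2$, this function is convex.

The corresponding region $\mathcal D_{\rm sat}$ is the union of the disks with diameters $[G(a),F(a)]$. Maximizing $(F(a)-x)(x-G(a))$ over $a$ gives its boundary
$$x=F(a)-\frac{2a\varphi(a)}{1+a^2},\qquad y=\pm\frac{2a^2\varphi(a)}{1+a^2}.$$
Its height is $\max_a a\varphi(a)=\varphi(1)$.

By (6), every $\chi\in[0,1]$ satisfies $E[\chi(a^2-(Z_1-\tau)^2)]\le a^2F(a)-G(a)$. Choosing $F(a)=E[\chi]$ gives
$$E[\chi\,(Z_1-\tau)^2]\ge g_{\rm sat}(E[\chi]),\tag{8}$$
the case $E[\chi]=1$ being trivial. However, (2) requires $E[\chi Z_2^2]$ in place of $E[\chi]$, and this can be larger when the convex set is not symmetric. The following theorem shows that the replacement is nevertheless valid.

**Theorem 3.** *Let $\chi=\psi(\boldsymbol\xi)$, where $\psi:\mathbb R^n\to[0,1]$ is log-concave and the entries of $\boldsymbol\xi$ lie in $\mathcal H$. Then $\chi$ obeys $g_{\rm sat}$. Equality holds in (2) when $\tau=0$ and $\chi$ is the indicator of a strip $|Z_1|\le a$.*

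*Proof.* Write $\boldsymbol\xi=\mathbf bZ_2+\boldsymbol\xi'$, where $\boldsymbol\xi'$ is Gaussian and independent of $Z_2$. Marginals of log-concave functions are log-concave [10]. Hence
$$\ell(z)=E[\chi\mid Z_2=z]=E[\psi(\mathbf bz+\boldsymbol\xi')]$$
is log-concave. Applying (8) conditionally on $Z_2$ gives
$$E[\chi(Z_1-\tau)^2]\ge E[g_{\rm sat}(\ell(Z_2))].$$

The function $x\mapsto g_{\rm sat}(x^{1/3})$ is convex. Indeed, its derivative at $x=F(a)^3$ is $a^2/(3F(a)^2)$, which increases with $a$ because $F$ is concave and $F(0)=0$. Jensen's inequality, followed by Lemma 2 of the appendix, now gives
$$E[g_{\rm sat}(\ell(Z_2))]\ge g_{\rm sat}\Big(\big(E[\ell(Z_2)^3]\big)^{1/3}\Big)\ge g_{\rm sat}\big(E[Z_2^2\,\ell(Z_2)]\big).$$
This proves (2). The equality statement is the definition of $g_{\rm sat}$. ∎

Slicing followed by Jensen's inequality is a known way to bound Gaussian moments of convex sets; see, for example, [11]. The additional ingredient here is Lemma 2. Its optimal exponent, $3$, is the same exponent that appears in the convexity step.

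### B. Effect of Random Bounds on Uniqueness

**Theorem 4.** *Under (A1), the following are equivalent. In (a)–(c), the inputs range over all those satisfying (A2).*

*(a) Equation (1) has at most one solution for the saturation with fixed bounds $\pm1$.*

*(b) It has at most one solution for every bivariate saturation.*

*(c) It has at most one solution for every $n$ and every $f$ satisfying (A3) with log-concave slope.*

*(d) $\Lambda\cap\mathcal D_{\rm sat}=\emptyset$.*

*Proof.* Assume (d), and let $\chi_f$ be log-concave. By Theorem 3, each integrand in (3) obeys $g_{\rm sat}$. Since $g_{\rm sat}$ is convex, their average obeys it too. Theorem 1 then gives (c), which contains (a) and (b).

Now suppose that (d) fails, so that some $z_0\in\Lambda$ lies in the open disk with diameter $[G(a),F(a)]$. The jump resonance construction of [4], [5] shows that (a) and (b) both fail, as follows.

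Take $\beta=-\alpha=1$ and $r=0$. Let $d$ have mean zero and coloring filter $\sigma_dH_\varepsilon$. Let $u_2$ have mean zero and standard deviation $\sigma_2$, where $\sigma_2=0$ stands for fixed bounds. If $N_2=m=0$, then $\hat u_1=T_{N_1}d$ is centered and independent of $u_2$. Denote its standard deviation by $\sigma$. Since $f$ is odd in $u_1$,
$$\Pi f(\hat{\mathbf u})=\nu(\sigma)\hat u_1,\qquad \nu(\sigma)=E\big[F\big((1+u_2)^+/\sigma\big)\big]\in(0,1).$$
Hence distinct roots $\sigma>0$ of the equation
$$V(\sigma):=\frac{\sigma}{\|T_{\nu(\sigma)}H_\varepsilon\|_{H_2}}=\sigma_d$$
give distinct solutions. The function $V$ is continuous. It tends to $0$ as $\sigma\to0$, because $|T_k|\ge|L|/(1+|L|)$ on the imaginary axis.

As $(\varepsilon,\sigma_2)\to(0,0)$, $V(\sigma)$ tends to $|\sigma z_0-h(\sigma)|$, where $h(\sigma)=\sigma F(1/\sigma)$ and $h'(\sigma)=G(1/\sigma)$. Moreover,
$$\frac{d}{d\sigma}|\sigma z_0-h|^2=2\sigma\operatorname{Re}\Big[(z_0-h/\sigma)\overline{(z_0-h')}\Big].$$
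This is negative at $\sigma=1/a$, by the choice of $z_0$. Thus there are $\sigma'<\sigma''$ such that $V(\sigma')>V(\sigma'')$ for all small $\varepsilon>0$ and $\sigma_2\ge0$. Any $\sigma_d$ strictly between these values gives one root in $(0,\sigma')$ and another in $(\sigma',\sigma'')$. ∎

Theorem 4 also bears on the correlation between the actuator inputs, which is studied numerically in [1]. Suppose that $\alpha=-\beta$ and that $r$ and $d$ have mean zero. If $(N_1,N_2,m)$ is a solution, then reversing the signs of $r$ and $d$ shows that $(N_1,-N_2,-m)$ is also a solution. Under (d), every solution therefore has $N_2=m=0$, and its two actuator inputs are independent.

## V. Comparison with Single Variable QLC

To isolate the effect of the secondary inputs, the exact region is now found for $n=1$. The calculation is the Gaussian analogue of that in [4], with the bias included. Let
$$\mathcal D_1=\mathcal D_{\rm sat}\cup\{1-z:z\in\mathcal D_{\rm sat}\}.$$

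**Theorem 5.** *Under (A1), equation (1) has at most one solution for every single variable $f$ satisfying (A3) and all inputs satisfying (A2) if and only if $\Lambda\cap\mathcal D_1=\emptyset$.*

*Proof.* Necessity follows from the construction in Theorem 4, applied to the saturation and to the dead zone $u-\operatorname{sat}(u)$. For the latter, $h/\sigma=1-F(1/\sigma)$ and $h'=1-G(1/\sigma)$.

For sufficiency, assume that a solution exists and that $f$ is not constant, the other cases being trivial. A solution is determined by the mean $\mu$ and standard deviation $\sigma$ of $\hat u_1$. With $Z$ standard normal, the balance of means has the form
$$a_0\mu+b_0E[f(\mu+\sigma Z)]=\text{const},$$
where $a_0,b_0\ge0$ are not both zero, by (A1). The left side is smooth and has positive derivative in $\mu$, and its range does not depend on $\sigma$. The equation therefore defines a smooth function $\mu(\sigma)$ on $(0,\infty)$.

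Along this curve, put $\chi=\chi_f(\mu+\sigma Z)$, $p=E[\chi]$ and $q=E[\chi Z]$. Then $\mu'=-\lambda q$, where $\lambda=b_0/(a_0+b_0p)\in[0,1/p]$. The function $h(\sigma)=E[Zf(\mu+\sigma Z)]=\sigma p$ has derivative
$$h'=E[\chi Z^2]-\lambda q^2.$$
Apply (8) to $\chi$ with $\tau=q/p$, and to $1-\chi$ with $\tau=0$. This gives
$$g_{\rm sat}(p)\le h'\le1-g_{\rm sat}(1-p).$$
Hence the open disk whose diameter joins $p$ and $h'$ lies in $\mathcal D_1$. It follows that
$$\frac{d}{d\sigma}|\sigma+hL(j\omega)|^2=2\sigma\operatorname{Re}\Big[(1+pL)\overline{(1+h'L)}\Big]\ge0,$$
with strict inequality wherever $|L(j\omega)|<1/2$.

If $S_r$ and $S_d$ are the spectral densities of the inputs, the variance equation is
$$\int_{-\infty}^\infty\frac{|C|^2S_r+|L|^2S_d}{|\sigma+h(\sigma)L|^2}\,d\omega=1.$$
The numerator is a nonzero rational function. The integrand is thus nonincreasing in $\sigma$, and strictly decreasing for large $|\omega|$. At most one $\sigma$ satisfies the equation. ∎

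The inequality of Theorem 2, applied to strips, gives $g_{\rm sat}\ge g_{\rm cyc}$. Since $\mathcal D_{\rm cyc}$ is invariant under $z\mapsto1-z$, it contains $\mathcal D_1$. The inclusion is strict, because the heights are $1/\pi\approx0.318$ and $\varphi(1)\approx0.242$. Thus one secondary input enlarges the critical region, while further inputs do not.

## VI. Existence and Accuracy of Stochastic Linearization

Stochastic linearization is usually justified by the expectation that the true actuator input is nearly a linear function of the Gaussian inputs. The next theorem shows that, when the test is passed with a margin, the computed signal is within a fixed factor of the best such approximation. The argument follows Céa's lemma for Galerkin methods [12].

**Theorem 6.** *In addition to (A1)–(A3), let $C$ and $P$ be stable. Suppose that $\Lambda$ is at distance $\delta>0$ from $\mathcal D_{\rm cyc}$, or that $\chi_f$ is log-concave and $\Lambda$ is at distance $\delta>0$ from $\mathcal D_{\rm sat}$. Then (1) has exactly one solution. If $u_1$ is a finite-variance response of the nonlinear loop that is jointly stationary with the driving noises, then*
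$$\operatorname{Var}(u_1-\hat u_1)\le\Big(1+\frac{1+L(0)/4}{\delta^2}\Big)\min_{U\in\mathcal H}E[(u_1-U)^2].\tag{9}$$

*Proof.* Let $U,U',e\in\mathcal H$. Put $X=U-U'$ and $Y=\Pi[f(U,\mathbf w)-f(U',\mathbf w)]$, and suppose that $X=-L(Y+e)$. In the notation of Lemma 1, the means give
$$\mu+\lambda\sigma q_1=-\lambda E[e],\qquad\lambda=\frac{L(0)}{1+pL(0)}.$$
Here $\lambda p\le1$ and $\lambda\sqrt p\le\sqrt{L(0)}/2$. The margin gives $|1+c_kL|\ge(R_k+\delta)|L|$ on the imaginary axis for every $k\in[0,1]$. Together with (4), this yields
$$(R_k+\delta)\|X_0\|\le\|Y_0+e_0-c_kX_0\|\le R_k\|X_0\|+\|e_0\|+\tfrac12\sqrt{L(0)}\,|E[e]|.$$
By the Cauchy–Schwarz inequality,
$$\|X_0\|\le\delta^{-1}\sqrt{1+L(0)/4}\;\|e\|.\tag{10}$$
Also, $|\mu|\le L(0)(\|X_0\|+\|e\|)$. Hence $\|X\|\le\kappa\|e\|$, where $\kappa$ depends only on $\delta$ and $L(0)$. The same bound holds with $tf$ in place of $f$ for $0\le t\le1$, since $tf$ satisfies the same hypotheses.

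For existence, consider the equation
$$U+L\big(t\,\Pi f(U,\mathbf w)+e\big)=Cr-Ld$$
in $\mathcal H$. For $t=0$, it is solvable for every $e$. Suppose that it is solvable for every $e$ at some $t$. Its solution map $\mathcal S_t$ is then $\kappa$-Lipschitz. For $|t'-t|<1/\kappa$, the map
$$U\mapsto\mathcal S_t\big(e+(t'-t)\Pi f(U,\mathbf w)\big)$$
is a contraction, and its fixed point solves the equation at $t'$. Finitely many steps reach $t=1$.

Take $t=1$ and $e=0$. Then $\Pi f(U,\mathbf w)$ is an affine function of $(U,\mathbf w)$ with $N_1\in[0,1]$, where one takes $N_1=0$ if $U$ is affine in $\mathbf w$. The corresponding linear loop is stable and has steady state $U$. It is therefore a solution, and it is unique by Theorem 1.

For (9), let $U=\Pi u_1$. The projection $\Pi$ commutes with time shifts, and hence with $L$. Projecting the nonlinear loop equation shows that (10) applies with $U'=\hat u_1$ and
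$$e=\Pi[f(u_1,\mathbf w)-f(U,\mathbf w)],\qquad\|e\|\le\|u_1-U\|.$$
Orthogonality gives $\operatorname{Var}(u_1-\hat u_1)=\|u_1-U\|^2+\|X_0\|^2$, and (9) follows. ∎

## VII. Practical Example: Limits on the Controller Gain

For a first order loop $L=K/(Ts+1)$ with $K,T>0$, the plot $\Lambda$ lies on the line $\operatorname{Re}z=-1/K$. By Theorem 6, such a loop has exactly one solution for every nonlinearity and all inputs considered here.

Now let
$$L(s)=\frac{b}{s^2+a_1s+a_0},\qquad b,a_1>0,\quad a_0\ge0,$$
which satisfies (A1) when $C$ is a constant gain. The plot $\Lambda$ meets the open disk with diameter $[k_1,k_2]$ if and only if
$$(\omega^2-a_0-bk_1)(\omega^2-a_0-bk_2)+a_1^2\omega^2<0$$
for some $\omega$. It therefore avoids that disk exactly when
$$\sqrt{a_0+bk_2}-\sqrt{a_0+bk_1}\le a_1.\tag{11}$$

Consider $L=40/(s^2+s+100)$. For every disk of $\mathcal D_1$, the left side of (11) is at most $4\varphi(1)<0.97$. For the disk of $\mathcal D_{\rm cyc}$ with $\theta=\pi/2$, it is at least $40/(\pi\sqrt{140})>1.07$. Thus no single variable nonlinearity satisfying (A3), and no bivariate saturation, produces multiple solutions in this loop. A smooth bivariate nonlinearity satisfying (A3) does.

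The design example of [1] has $C=K$ and $P=10/(s(s+10))$. Here (11) becomes $K\le10/(\sqrt{k_2}-\sqrt{k_1})^2$. Minimizing numerically over each family of disks gives the following limits.

| Nonlinearities | Region | Largest $K$ |
|---|---|---|
| Saturation with fixed bounds | $\mathcal D_{\rm sat}$ | $\approx50.4$ |
| Saturation with random bounds | $\mathcal D_{\rm sat}$ | $\approx50.4$ |
| All satisfying (A3) | $\mathcal D_{\rm cyc}$ | $\approx34.2$ |

The circle criterion, which uses the disk with diameter $[0,1]$, would allow only $K\le10$. The optimized gain $K=0.24$ reported in [1] is well within all of these limits. The initial gain $K=100$ exceeds them. At that gain, some bounds and input spectra give multiple solutions, although not necessarily those used in [1].

## VIII. Conclusion

In this paper, necessary and sufficient conditions have been found, under (A1)–(A3), for closed loop stochastic linearization to have at most one solution for all inputs. Gaussian randomness in the bounds of a saturation leaves the condition unchanged, and the same condition covers every nonlinearity with log-concave slope. For general nonlinearities, a second input enlarges the critical region to one bounded by a cycloid. For stable plants and controllers, a margin in the test also gives existence and an error bound. Loops with negative DC gain or several actuator outputs have not been treated.

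## Appendix

The following theorem of Hargé [9] is used in one dimension. Let $W$ have a density proportional to $\ell\varphi$, where $\ell$ is log-concave, and let $\mu=E[W]$. Then, with $Z$ standard normal,
$$E[\psi(W)]\le E[\psi(\mu+Z)]\qquad\text{for every convex }\psi.\tag{12}$$

**Lemma 2.** *For every log-concave $\ell:\mathbb R\to[0,\infty)$,*
$$E[Z^2\ell(Z)]\le\big(E[\ell(Z)^3]\big)^{1/3}.$$
*The $L^3$ norm cannot be replaced by the $L^q$ norm for any $q<3$.*

*Proof.* Assume that $E[\ell(Z)]>0$, and let $W$ and $\mu$ be as above. By reflection, assume that $\mu\ge0$. It suffices to find $Q\ge0$ with the following properties:

1. $z^2-Q(z)$ is convex.
2. $E[Q(\mu+Z)]\ge1+\mu^2$.
3. $E[Q(Z)^{3/2}]\le1$.

Indeed, (12) and the first two properties give $E[W^2]\le E[Q(W)]$. Hölder's inequality and the third property then give
$$E[Z^2\ell(Z)]\le E[Q(Z)\ell(Z)]\le\big(E[\ell(Z)^3]\big)^{1/3}.$$

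*Case 1: $\mu\le0.6$.* Put $t=\mu^2$ and
$$Q(z)=B\,e^{-(\mu z-1-2t)^2},\qquad B=(1+t)\sqrt{1+2t}\,\exp\frac{(1+t)^2}{1+2t}.$$
The second derivative of $e^{-x^2}$ is at most $4e^{-3/2}$, so $Q''\le4e^{-3/2}tB$. This bound increases with $t$ and is less than $1.7$ at $t=0.36$. Thus $Q''<2$, which proves property 1.

For $c>0$ and real $a$,
$$E\big[e^{-c(\mu Z-a)^2}\big]=\frac1{\sqrt{1+2ct}}\exp\Big(-\frac{ca^2}{1+2ct}\Big).$$
Taking $c=1$ and $a=1+t$ gives $E[Q(\mu+Z)]=1+t$, which is property 2. Taking $c=3/2$ and $a=1+2t$ gives
$$\tfrac23\ln E[Q(Z)^{3/2}]=\frac{t^3}{D(t)}-I(t),$$
where $D(t)=(1+2t)(1+3t)$ and
$$I(t)=t-\ln(1+t)-\tfrac12\ln(1+2t)+\tfrac13\ln(1+3t).$$
Now $I(0)=0$ and
$$I'(t)=\frac{t^2(4+6t)}{(1+t)D(t)}\ge\frac{4t^2}{D(t)}.$$
Since $D$ is increasing, $I(t)\ge4t^3/(3D(t))$. This proves property 3.

*Case 2: $\mu>0.6$.* Put $Q(z)=(z^+)^2+a$ with $a=0.18$. Then $z^2-Q(z)=(z^-)^2-a$ is convex. Property 2 holds because
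$$E\big[((\mu+Z)^-)^2\big]\le E\big[((0.6+Z)^-)^2\big]=1.36\,\Phi(-0.6)-0.6\,\varphi(0.6)<0.174.$$
For $x\ge0$, comparing derivatives gives $(x^2+a)^{3/2}\le x^3+\frac32ax+a^{3/2}$. Therefore
$$E[Q(Z)^{3/2}]\le\frac{2.27}{\sqrt{2\pi}}+0.18^{3/2}<0.99,$$
which is property 3.

Finally, for $\ell(z)=e^{\varepsilon z}$, the ratio of the $L^q$ norm to $E[Z^2\ell(Z)]$ is $e^{(q-1)\varepsilon^2/2}/(1+\varepsilon^2)$. If $q<3$, this is less than $1$ for small $\varepsilon>0$. ∎
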